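# Coded Caching with Learned User Activity: How Long the History Must Be

Claude

*Autonomous unpublished manuscript*

**Abstract.** For coded caching with $K$ users and only $\Lambda$ cache states, Malik, Serbetci and Elia proposed choosing the user-to-cache state association from the activity recorded in $S$ past time slots. They bounded the delay on the recorded slots. We bound the delay on future slots, when slots are drawn independently from an unknown law under which users may be correlated. We mainly treat *separable* laws, for which some association never gives one state to two active users. Let $\gamma$ be the normalized cache size, let $t=\gamma\Lambda$, and measure delay in units of $(\Lambda-t)/(t+1)$.

For $K\ge2\Lambda$ and $S\ge\gamma K\ln\Lambda$, the minimax excess delay over separable laws is $\Theta(\gamma K\ln\Lambda/S)$. For large $t$, $K\ge\Lambda\ln^3t$ and $S\le\gamma K/\ln t$, it is $\Theta(\ln t/\ln\ln t)$, the order attained by ignoring the history. If in addition $t\ge\Lambda^{\epsilon}$ for a fixed $\epsilon>0$, we determine it for every $S$ within a factor $O(\sqrt{\ln\ln t})$, and within a constant factor when $\gamma\le1/\ln t$. All bounds are information-theoretic: no limit is placed on computation.

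## I. Introduction

Coded caching [1] uses the content stored at receivers to serve many requests with one transmission. Its gain relies on users holding different cache contents. Finite file sizes restrict how many different contents the original scheme can support [2], so $K$ users may have to share $\Lambda\ll K$ *cache states*. A delivery scheme for this setting appears in [3], and the optimal delay under uncoded placement is derived in [4]. The delay grows when the active users are spread unevenly over the states, and a random association can lose an unbounded factor [5].

### A. The connection between history length and future interference

Malik, Serbetci and Elia [6] observed that this loss can be avoided if users who share a state are seldom active together. They choose the association from $S$ recorded slots by a vector scheduling algorithm [7]. When each slot has at least $\Lambda$ requests, their association is within a factor $O(\log S/\log\log S)$ of the best one on those slots [6, Theorem 5].

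The caches, however, are filled in order to serve later slots. The guarantee above is strongest when the history is short, which is when the history says least about the future. We therefore ask how well *any* association computed from $S$ slots can perform on a new slot.

Related work on scheduling studies the complexity of optimizing over given scenarios [8], [9], and learning-theoretic work on caching, such as [10], estimates file popularity. We know of no earlier lower bound for our question. The closest upper bound comes from general learning theory [11] and is compared with ours in Remark 3.

### B. Network setting

We use the model of [6]. A base station with $N\ge K$ files serves $K\ge\Lambda$ users over a broadcast link. Each user stores a fraction $\gamma$ of the library, where $t=\gamma\Lambda\in\{1,\dots,\Lambda-1\}$.

***Placement phase:*** The $\Lambda$ states are the caches of the $\Lambda$-user scheme of [1]. An association $\mathbf G=(G_1,\dots,G_\Lambda)$ partitions the users among the states.

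***Delivery phase:*** In each slot, a set $D\subseteq[K]$ of active users request distinct files. State $\lambda$ has load $v_\lambda=|G_\lambda\cap D|$. With sorted loads $l_1\ge\dots\ge l_\Lambda$, the delay [3], [4] is

$$
T(\mathbf G,D)=\sum_{\lambda=1}^{\Lambda-t}l_\lambda\frac{\binom{\Lambda-\lambda}{t}}{\binom{\Lambda}{t}}=T_0\,\Phi,\qquad T_0=\frac{\Lambda-t}{t+1},\qquad \Phi=E_Q\max_{\lambda\in Q}v_\lambda. \tag{1}
$$

Here $Q$ is a uniformly random set of $t+1$ states. The two forms agree because $\binom{\Lambda-\lambda}{t}$ such sets have $\lambda$ as their first element in the sorted order.

### C. Metrics of interest

The active sets of different slots are independent and have a common unknown law $P$. Write $\overline T(\mathbf G)=E_{D\sim P}T(\mathbf G,D)$ and $\overline T^*=\min_{\mathbf G}\overline T(\mathbf G)$. A *rule* maps a history of $S\ge1$ slots to an association $\hat{\mathbf G}$. It may be randomized and may use unlimited computation.

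We call $P$ *separable* if some association keeps every load at most $1$ with probability one. For such laws, knowing the correlations would remove all imbalance. The minimax excess delay is

$$
\Delta(S)=\inf_{\text{rules}}\ \sup_{P\text{ separable}}\ \frac{E\,\overline T(\hat{\mathbf G})-\overline T^*}{T_0}.
$$

### D. Our contribution

- In Section II we prove two converses.
  - For $K\ge2\Lambda$, we show that $\Delta(S)=\Omega(\min\{1,\gamma K\ln\Lambda/S\})$.
  - For large $t$ and $K/\Lambda$, we show that any fixed approximation ratio on future slots requires $\Omega(\gamma K\ln t)$ recorded slots. The construction also covers ratios up to order $\ln t/\ln\ln t$ when $K\ge\Lambda\ln^3t$.
- In Section III we prove upper bounds.
  - Every association with no conflict in the history has $O(K\ln\Lambda/S)$ users in conflict in a new slot, in expectation. This leads to the scaling laws in the abstract.
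  - For arbitrary laws with at least $\Lambda$ requests per slot, $\gamma K\ln^3K$ slots suffice for a constant ratio.

### E. Notations

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$, and we measure information in nats. Implied constants are absolute unless stated otherwise. We set

$$
\xi=\frac{K\ln\Lambda}{S},\qquad \rho=\frac{\ln(t+2)}{\ln\ln(t+2)}.
$$

The number of active users in states of load above $\tau$ is $C_\tau=\sum_\lambda v_\lambda\mathbf 1[v_\lambda>\tau]$. The probability that $Q$ meets a fixed set of $\min\{j,\Lambda\}$ states is $\phi(j)$. Symbols introduced in an appendix are local to it, unless recalled.

## II. Main Results: Converse Bounds

We begin by relating the delay to counts of colliding users.

**Lemma 1.** *For every association and every active set $D$:*

*(a) If $D$ contains $\nu$ disjoint sets of $w$ users, each set lying within one state, then $\Phi\ge w\phi(\nu)\ge w(1-e^{-\gamma\nu})$.*

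*(b) $\Phi\le\phi(|D|)+2\gamma C_1$.*

*(c) If $\Lambda/2\le|D|\le\Lambda$ and $\eta=\sum_\lambda(v_\lambda-1)^+$, then $\Phi-\phi(|D|)\ge\frac18\min\{\gamma\eta,\frac18\}$.*

*Proof.* See Appendix A. ∎

Part (a) with $w=1$ gives $\Phi\ge\phi(|D|)$, and equality holds when all loads are at most $1$. Hence every separable law satisfies

$$
\overline T^*=T_0\,E\phi(|D|)\le T_0. \tag{2}
$$

### A. A converse for every number of cache states

**Theorem 1.** *If $K\ge2\Lambda$, then $\Delta(S)=\Omega(\min\{1,\gamma\xi\})$.*

*Proof.* See Appendix B. ∎

The proof follows the unseen-example argument of [12]. It only forces collisions between pairs of users, so it leaves open whether a short history could give, say, ten times the optimal delay. The next theorem excludes this for large $t$.

### B. A converse for large approximation ratios

**Theorem 2.** *There is an absolute constant $t_0$ with the following property. Let $t\ge t_0$, let $B$ be an integer with $8\le B\le\frac{\ln t}{50\ln\ln t}$, and let $K\ge32B^3\Lambda$. If*

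$$
S\le10^{-7}\,\frac{K\ln t}{B\,(1/\gamma+B\ln B)}, \tag{3}
$$

*then for every rule there is a separable law with*

$$
E\,\overline T(\hat{\mathbf G})\ \ge\ \frac B4\,T_0\ \ge\ \frac B4\,\overline T^*.
$$

*Proof.* See Appendix C. ∎

In the construction, users are the points of a geometry with many lines. The frequent activity patterns never contain two collinear points, and they penalize any association whose states are not mostly unions of a few pieces of lines. Each line is also activated as a whole, rarely, unless it belongs to a hidden family of *silent* lines. The silent lines give a perfect association, but a short history cannot distinguish them from lines that have not yet appeared.

The geometry uses strict convexity as in Behrend [13] and Ruzsa–Szemerédi [14]. The frequent patterns combine reduction modulo a small random prime, as used for integer inner products in [15], with random covering of small independent sets, as in [16].

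**Remark 1.** Add $\Lambda$ permanently active users to the network of Theorem 2. Every slot then has at least $\Lambda$ requests, as [6, Theorem 5] assumes, and $\overline T^*\le2T_0$. The new users reveal nothing and cannot lower the delay, so every rule loses a factor of at least $B/8$ on some such law. For fixed $S$, this factor can be made arbitrarily large. Thus the guarantee of [6] on recorded slots has no counterpart on future slots that depends on $S$ alone.

**Remark 2.** For $\gamma\le1/2$, the lower bound of Theorem 2 holds with $B/96$ in place of $B/4$ for every scheme with $\Lambda$ cache states, even if the cache contents are coded and depend on the history. To see this, let the $s=\lfloor1/(2\gamma)\rfloor$ most loaded states hold $n\ge1$ active users. The cut-set argument of [1] shows that the worst-case delay $T$ of the scheme satisfies $\lceil N/n\rceil T+s\gamma N\ge N$. Hence $T\ge n/4$. Also $\Phi\le n/s+2\gamma n\le6\gamma n$ and $T_0\le1/\gamma$, so $T\ge T_0\Phi/24$.

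## III. Main Results: Achievability and Scaling Laws

### A. Conflicts in a new slot

**Lemma 2.** *Let $P$ be any law and let $\tau\ge1$ be an integer. Suppose that, with probability one, a rule outputs an association whose loads are at most $\tau$ in all $S$ recorded slots. Then, in a new slot,*

$$
E\,C_\tau\le\frac{220\,\tau K\ln(e\Lambda)}{S}.
$$

*Proof.* See Appendix D. ∎

**Remark 3.** Counting the $\Lambda^K$ associations, for example through [11], bounds the *probability* of a conflict in a new slot by $O(\xi)$. Since $\Phi\le t+1$ for separable laws, this gives $\Delta(S)=O(t\xi)$. Lemma 2 bounds the *expected number* of users in conflict by $O(\xi)$, which improves that estimate by a factor $\Lambda$.

The proof works in the conditional mutual information framework of [11]. It detects large loads on a random sample of the users, as in margin bounds [17]. Treating each sampling rate separately would lose a logarithm. We instead charge each rate to the mutual information between two disjoint samples. These charges telescope, much as entropies do in correlation rounding [18].

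### B. An association rule and its performance

**Algorithm 1**

**Input:** the history and a group size $g\in[\Lambda]$.

1. Find an association whose loads are at most $1$ in every recorded slot.
2. Partition the states into groups with sizes between $g$ and $2g-1$.
3. Move each user independently to a uniformly random state in its group.

For a separable law, Step 1 is always feasible. It is a graph coloring problem, and we do not claim that it can be solved efficiently. The choice $g=1$ keeps the association from Step 1, while $g=\Lambda$ ignores the history.

**Theorem 3.** *For all $K\ge\Lambda$, $t$ and $S$, Algorithm 1 with a suitable $g$ gives*

$$
\Delta(S)=O\big(\min\{\gamma\xi,\ \sqrt\xi,\ \rho\}\big).
$$

*Proof.* See Appendix E. ∎

Combining this with the converses gives the scaling laws.

**Corollary 1.**

*(i) If $K\ge2\Lambda$ and $S\ge\gamma K\ln\Lambda$, then $\Delta(S)=\Theta(\gamma K\ln\Lambda/S)$.*

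*(ii) If $t$ is sufficiently large, $K\ge\Lambda\ln^3t$ and $S\le\gamma K/\ln t$, then $\Delta(S)=\Theta(\ln t/\ln\ln t)$.*

*(iii) Fix $\epsilon>0$. If $t$ is sufficiently large, $t\ge\Lambda^\epsilon$ and $K\ge\Lambda\ln^3t$, then for every $S$,*

$$
\Delta(S)=\Omega_\epsilon\Big(\min\Big\{\gamma\xi,\ \sqrt{\frac{\xi}{\ln(2+\xi)}},\ \rho\Big\}\Big). \tag{4}
$$

*This matches Theorem 3 within a factor $O_\epsilon(\sqrt{\ln\ln t})$, and within $O_\epsilon(1)$ when $\gamma\le1/\ln t$.*

*Proof.* Part (i) follows from Theorems 1 and 3. By (2), Theorem 2 gives $\Delta(S)\ge B/4-1\ge B/8$ whenever it applies. Its condition on $K$ follows from $K\ge\Lambda\ln^3t$.

For (ii), take $B=\lfloor\ln t/(50\ln\ln t)\rfloor$. Then $B(1/\gamma+B\ln B)=o(\gamma^{-1}\ln^2t)$, so (3) holds for large $t$.

For (iii), let $\beta$ be the minimum in (4), and let $\delta=10^{-8}\min\{\epsilon,1\}$. If $\delta\beta<8$, Theorem 1 suffices. Otherwise take $B=\lfloor\delta\beta\rfloor$. Then $B\le\xi$, and both $B/\gamma$ and $B^2\ln B$ are at most $\delta\xi$. Since $\xi\le K\ln t/(\epsilon S)$, condition (3) holds.

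It remains to compare the bounds. If $\xi\le\ln^3t$, then $\ln(2+\xi)=O(\ln\ln t)$. If $\xi>\ln^3t$, both square-root terms exceed $\rho$. Finally, let $\gamma\le1/\ln t$ and $\beta'=\min\{\gamma\xi,\rho\}$. Then $\xi\ge\beta'\ln t$. Since $x/\ln(2+x)$ is increasing, $\xi/\ln(2+\xi)=\Omega(\beta'\rho)=\Omega(\beta'^2)$. Both minima are therefore $\Theta(\beta')$. ∎

### C. Arbitrary activity laws

Let $\hat T(\mathbf G)$ be the average delay on the recorded slots, which is the objective of the data-driven approach in [6].

**Theorem 4.** *For every law $P$ and every rule,*

$$
E\,\overline T(\hat{\mathbf G})\le45\,E\,\hat T(\hat{\mathbf G})+O\Big(T_0\,\frac{\gamma K\ln^3K}{S}\Big).
$$

*Proof.* See Appendix F. ∎

A minimizer of $\hat T$ satisfies $E\hat T(\hat{\mathbf G})\le\overline T^*$. If every slot has at least $\Lambda$ requests, then $\overline T^*\ge T_0$ by Lemma 1(a). For these laws, $\gamma K\ln^3K$ slots therefore suffice for a constant ratio. By Remark 1, $\Omega(\gamma K\ln t)$ slots are necessary once $t$ and $K/\Lambda$ are large enough in terms of that ratio.

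## IV. Conclusions

In the worst case, exploiting correlated user activity requires a history that grows with $\gamma K$, the total cache size of the network measured in libraries. Under the assumptions of Corollary 1(ii), a history of $\gamma K/\ln t$ slots leaves the minimax excess delay at the order of a random association. A history of $\gamma K\ln\Lambda$ slots reduces it to a constant, and from there it decays as $1/S$.

Several gaps remain. For $\gamma>1/\ln t$, the bounds at intermediate history lengths can differ by a factor of order $\sqrt{\ln\ln t}$. For $t=\Lambda^{o(1)}$, Theorem 2 has $\ln t$ where Theorem 3 has $\ln\Lambda$. For non-separable laws the gap is polylogarithmic in $K$. Finally, our constant $t_0$ is very large, so Theorem 2 is an asymptotic statement. Theorems 1, 3 and 4 hold for every $t$.

## Appendix

### A. Proof of Lemma 1

The function $\phi$ is nondecreasing, and it is subadditive by the union bound. Also $1-\phi(\nu)\le(1-\frac{t+1}{\Lambda})^\nu\le e^{-\gamma\nu}$.

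(a) Let $n_j$ count the states with load at least $jw$. Then $\sum_{j\ge1}n_j\ge\nu$, so

$$
\Phi\ge w\sum_{j\ge1}\phi(n_j)\ge w\phi(\nu).
$$

(b) The largest load in $Q$ is at most

$$
\mathbf 1[Q\text{ contains a state of positive load}]+\sum_{\lambda\in Q}v_\lambda\mathbf 1[v_\lambda>1].
$$

At most $|D|$ states have positive load, and each state lies in $Q$ with probability $(t+1)/\Lambda\le2\gamma$.

(c) Take $w=1$ in (a), so that $\sum_jn_j=|D|$ and $|D|-n_1=\eta$. We split the numbers $n_j$ into two groups with sums $s_1\le s_2$. If $n_1\ge|D|/2$, we separate $n_1$ from the rest. Otherwise every $n_j$ is less than $|D|/2$, and we split at the first partial sum that reaches $|D|/4$. In both cases $s_1\ge\min\{\eta,\Lambda/8\}$ and $s_2\ge\Lambda/4$. By subadditivity,

$$
\Phi-\phi(|D|)\ge\phi(s_1)+\phi(s_2)-\phi(s_1+s_2).
$$

The right side is the probability that $Q$ meets each of two disjoint sets of sizes $s_1$ and $s_2$. Draw $Q$ in random order. Its first element lies in the set of size $s_2$ with probability at least $1/4$. Given this, the other $t$ elements meet the set of size $s_1$ with probability at least $1-e^{-\gamma s_1}\ge\frac12\min\{\gamma s_1,1\}$. The claim follows because $\gamma\Lambda\ge1$. ∎

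### B. Proof of Theorem 1

Let $n=\lfloor\log_2\Lambda\rfloor$ and $q=\lceil1/(4\gamma)\rceil\le2^{n-1}$. Fix distinct strings $x_1,\dots,x_q\in\{0,1\}^n$, each with at least $n/2$ zeros.

Designate $\Lambda$ users as *anchors*, and label $2^n$ of them by the strings in $\{0,1\}^n$. From the other users form $J=\lfloor(K-\Lambda)/q\rfloor\ge\gamma K/5$ cohorts of $q$ members. Leftover users are never active. Each cohort has an independent, uniformly random hidden string $\omega\in\{0,1\}^n$.

Put $\alpha=\min\{\frac12,\frac{Jn}{2S}\}$. With probability $1-\alpha$, a slot consists of all the anchors. Otherwise, it draws a uniformly random pair consisting of a cohort and a coordinate $j\in[n]$, and it activates

- the members $i$ of that cohort with $x_i(j)=0$, and
- all anchors except those whose label has $j$-th bit $\omega(j)$.

Give the anchors distinct states, and put member $i$ of a cohort with the anchor labeled $x_i\oplus\omega$. All loads are then at most $1$, so the law is separable. Every slot has $\Lambda/2\le|D|\le\Lambda$. Since $\gamma\ge1/(4q)$, Lemma 1(c) gives

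$$
\Phi-\phi(|D|)\ge\frac{\min\{\eta,q\}}{64q}. \tag{5}
$$

Let $z$ be the number of states to which the rule assigns no anchor, and let $z'=\min\{z,q\}$. The all-anchor slot has $\eta=z$.

A given pair is drawn in no recorded slot with probability at least $1-S\alpha/(Jn)\ge1/2$. In that case we call it *unseen*, and $\omega(j)$ is uniform given the association. Let $q_j$ be the number of members that the pair activates. Let $\eta_0,\eta_1$ be the values of $\eta$ for the two values of $\omega(j)$. Every anchor is active for at least one of these values, so $\eta_0+\eta_1\ge q_j-z$. Hence $\min\{\eta_0,q\}+\min\{\eta_1,q\}\ge q_j-z'$.

The average of $q_j$ over $j$ is at least $q/2$. For a new slot we therefore have

$$
E\min\{\eta,q\}\ge(1-\alpha)Ez'+\frac\alpha2E\big[\mathbf 1_{\text{unseen}}(q_j-z')\big]\ge\frac\alpha2E\big[\mathbf 1_{\text{unseen}}\,q_j\big]\ge\frac{\alpha q}{8}.
$$

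By (2) and (5), some choice of the hidden strings gives a normalized excess delay of at least $\alpha/512=\Omega(\min\{1,\gamma\xi\})$. ∎

### C. Proof of Theorem 2

Set

$$
L=\ln t,\quad \kappa=\lceil10\ln B\rceil,\quad h=192\kappa B^3,\quad r=\lceil t^{1/10}\rceil,\quad m=h^3r^3.
$$

Since $B\ge8$, we have $e^\kappa\ge B^{10}\ge h$. For large $t$, uniformly in $B$, we have $h\le L^3$ and $m=t^{3/10+o(1)}$.

***1) The geometry.*** A *block* is a set of $m$ users, identified with the points of $\Omega=[h]\times[hr]\times[hr^2]$. Each triple $(a,y_0,z_0)\in\mathbb Q^3$ defines a *line*

$$
\{(i,\ y_0+ia,\ z_0+ia^2):i\in[h]\}\cap\Omega.
$$

Lines are distinguished by their triples. Two distinct points $(i,y,z)$ and $(i',y',z')$ are collinear exactly when

$$
i\ne i'\quad\text{and}\quad(i-i')(z-z')-(y-y')^2=0. \tag{6}
$$

Their line is then unique, with slope $a=(y-y')/(i-i')$. Points in different blocks are not collinear. We call a set of pairwise non-collinear points *scattered*.

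Three pairwise collinear points lie on one line. Indeed, order them by their first coordinates, and let $a_{12},a_{23},a_{13}$ be the slopes. Then $(a_{13},a_{13}^2)$ is a proper convex combination of $(a_{12},a_{12}^2)$ and $(a_{23},a_{23}^2)$. Strict convexity forces the slopes to be equal. It follows that a point off a line is collinear with at most one point of that line.

**Lemma 3.** *Let $A$ be a set of points, possibly from several blocks, with no scattered subset of size $B$. Then all but at most $2B^3$ of its points are covered by fewer than $B$ lines.*

*Proof.* Call a line *long* if it contains at least $2B$ points of $A$. Suppose there are $B$ long lines. From each in turn, choose a point of $A$ that lies on none of the others and is not collinear with an earlier choice. Each condition excludes at most $B-1$ points, so this is possible. The result is a scattered set of size $B$, a contradiction. Thus fewer than $B$ lines are long.

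Let $I$ be a maximal scattered subset of $A$, so $|I|<B$. Every other point of $A$ lies on a line through a point of $I$. Fix $x\in I$, and pick one further point of $A$ from each line through $x$ that has one. These points are scattered, so there are fewer than $B$ such lines. Hence at most $(B-1)^2$ lines cover $A\setminus I$. The number of points on no long line is at most $(B-1)+(B-1)^2(2B-1)\le2B^3$. ∎

***2) The frequent patterns.***

**Lemma 4.** *For large $t$, there is a random scattered subset of $\Omega$ that contains any given scattered set of $j\le B$ points with probability at least $\frac12(8L^7)^{-j}$.*

*Proof.* Choose a uniformly random prime $\pi\in(L^4,2L^4]$. Map each point $(i,y,z)$ to its residue $(i,y\bmod\pi,z\bmod\pi)$. Call two residues adjacent if $i\ne i'$ and the equation in (6) holds modulo $\pi$. Since $\pi>h$, each residue has $(h-1)\pi\le2L^7$ neighbors.

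Mark the residues independently with probability $\theta=1/(4L^7)$. Select the points whose residue is marked and has no marked neighbor. Collinear points have adjacent residues, so the selected set is scattered.

Now fix a scattered set of $j\le B$ points. For each of its pairs with $i\ne i'$, the expression in (6) is a nonzero integer of absolute value at most $2h^2r^2\le t$. It has at most $L$ prime factors above $L^4$. So at most $B^2L\le L^3$ of the primes divide one of these integers. By the prime number theorem, this is at most half of the available primes.

For any other prime, the residues of the $j$ points are pairwise non-adjacent. All $j$ points are then selected with probability at least $\theta^j(1-\theta)^{2L^7j}\ge(\theta/2)^j$. ∎

***3) The silent lines.*** Let $\mathcal L_0$ consist of the lines with integer parameters

$$
a\in[r],\qquad -hr\le y_0<hr,\qquad -hr^2\le z_0<hr^2.
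$$

Some of these lines are empty. We have $|\mathcal L_0|=4rm/h$, and each point lies on exactly $r$ of them. Let $\mathcal L$ consist of $\mathcal L_0$ together with all lines that have at least two points. Then $|\mathcal L|\le m^2$.

A *silent set* is a subset $\mathcal Z\subseteq\mathcal L_0$ of size $4\kappa m/h=(\kappa/r)|\mathcal L_0|$. It is *admissible* if its lines cover all but at most $2m/h$ points. A uniformly random silent set misses a given point with probability at most $(1-\kappa/r)^r\le1/h$. By Markov's inequality, it is admissible with probability at least $1/2$.

***4) The law.*** Put $b=6\kappa m/h=m/(32B^3)$, which is at most $\Lambda$ for large $t$. A *population* consists of $\lfloor\Lambda/b\rfloor$ blocks. Its number of users $K_0$ satisfies

$$
16B^3\Lambda\le K_0\le32B^3\Lambda. \tag{7}
$$

Form $J=\lfloor K/K_0\rfloor\ge K/(2K_0)$ disjoint populations. Leftover users are never active. Give every block an independent, uniformly random admissible silent set. Put

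$$
w=2B^2,\qquad u=h/w=96\kappa B,\qquad p=\frac{32B\max\{1/\gamma,u\}}{K_0}.
$$

By (7), $p\le h/t$, so $p|\mathcal L|\le1/2$ for large $t$.

A slot selects one population uniformly at random. Each block of that population then acts independently:

- with probability $1/2$, it activates the random set of Lemma 4;
- for each line in $\mathcal L\setminus\mathcal Z$, it activates that line with probability $p$;
- with the remaining probability, it is idle.

This law is separable. Give the blocks of a population disjoint sets of $b$ states, and reuse the states across populations. Within a block, use one state for each silent line and one for each uncovered point. This takes at most $(4\kappa+2)m/h\le b$ states. Assign each covered point to one silent line through it. A scattered set meets a silent line in at most one point, and so does a non-silent line. All loads are therefore at most $1$.

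***5) The history does not locate a silent line.***

**Lemma 5.** *Assume (3) and let $t$ be large. Fix a block, and let $\hat\ell$ be a line of it chosen from the history and independent randomness. Then $\Pr[\hat\ell\in\mathcal Z]\le1/16$.*

*Proof.* First let the silent set of this block be uniform, without requiring admissibility. Reveal all random choices made in the recorded slots, including the parameters of each activated line. Let $U$ count the lines of $\mathcal L_0$ never activated in this block.

The idle probability is the same for all silent sets, since they have equal size. So the likelihood of the record is constant over the silent sets that avoid the activated lines, and it is zero for the others. Given the record, $\mathcal Z$ is thus a uniform subset of the $U$ remaining lines, and

$$
\Pr[\hat\ell\in\mathcal Z]\le E\big[|\mathcal Z|/U\big].
$$

In each slot, a given non-silent line is activated with probability $p'=p/J\le1/2$. From $u\le1056B\ln B$ and (3),

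$$
p'S\le\frac{64B\max\{1/\gamma,u\}\,S}{K}\le\frac{\ln t}{40}\le\frac{\ln r}{4}.
$$

Each line is therefore never activated with probability at least $(1-p')^S\ge e^{-2p'S}\ge r^{-1/2}$. Given $\mathcal Z$, these events have nonpositive pairwise covariances, because $(1-2p')^S\le(1-p')^{2S}$. So $U$ has conditional mean at least $|\mathcal L_0|/\sqrt r$, and its conditional variance is at most that mean. Chebyshev's inequality and $U\ge|\mathcal Z|$ give

$$
E\big[|\mathcal Z|/U\big]\le\frac{2\kappa}{\sqrt r}+\frac{4\sqrt r}{|\mathcal L_0|}\le\frac1{32}.
$$

Conditioning on admissibility at most doubles the probability. ∎

***6) The delay.*** Fix a population. By a fixed procedure that depends only on $\hat{\mathbf G}$, repeatedly remove from it a scattered set of $B$ users who share a state, until none remains. Condition on the new slot selecting this population.

*Case 1: at least $K_0/2$ users were removed.* There are at least $K_0/(2B)$ removed sets. Each meets at most $B$ blocks, and each block meets at most $m$ of the sets. We can greedily keep at least $K_0/(2B^2m)\ge\Lambda/m$ sets, no two of which meet a common block.

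The kept sets are fully active independently of one another. By Lemma 4, each is fully active with probability at least

$$
(32L^7)^{-B}\ge L^{-8B}\ge t^{-1/5}.
$$

Let $\nu$ count the fully active ones. Since $1-e^{-\gamma}\ge\gamma/2$,

$$
Ee^{-\gamma\nu}\le\exp\Big(-\frac\gamma2\cdot\frac{\Lambda t^{-1/5}}{m}\Big)=\exp\Big(-\frac{t^{4/5}}{2m}\Big)\le\frac12.
$$

Lemma 1(a) gives $E_D\Phi\ge B/2$.

*Case 2: more than $K_0/2$ users remain.* Apply Lemma 3 to the remaining users of each state. Assign each covered user to one of the covering lines, and cut the users assigned to each line into *pieces* of exactly $w$ users. Each state loses at most $2B^3+Bw=4B^3$ users. By (7), the pieces contain at least $K_0/4$ users in total. Each piece lies within one state and on a unique line of $\mathcal L$. We again choose the pieces as a function of $\hat{\mathbf G}$ alone.

Let $\mathcal E$ be the event that at most $K_0/8$ users lie in pieces on silent lines. In Case 1 there are no pieces, so $\mathcal E$ holds. Apply Lemma 5 to the line of each user's piece, if it has one. The expected number of users in pieces on silent lines is at most $K_0/16$, so $\Pr[\mathcal E]\ge1/2$.

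Suppose that Case 2 and $\mathcal E$ both hold. Then at least $K_0/(8w)$ pieces lie on non-silent lines. Let $\nu_i$ count the pieces on the line activated in block $i$, with $\nu_i=0$ if no line is activated there. The $\nu_i$ are independent and lie in $[0,u]$. Their sum $\nu$ has mean at least $pK_0/(8w)$.

By concavity, $1-e^{-\gamma x}\ge\frac x2\min\{\gamma,1/u\}$ on $[0,u]$. Hence

$$
Ee^{-\gamma\nu}\le\exp\Big(-\frac12\min\{\gamma,1/u\}\frac{pK_0}{8w}\Big)=e^{-1/B}.
$$

Lemma 1(a) gives $E_D\Phi\ge w(1-e^{-1/B})\ge B$.

Thus $E_D\Phi\ge B/2$ whenever $\mathcal E$ holds. Averaging over the silent sets, the history, the rule's randomness and the selected population gives $E\Phi\ge B/4$. Some fixed choice of admissible silent sets attains this bound, and (2) completes the proof. ∎

### D. Proof of Lemma 2

***1) Past and new slots.*** Following [11], draw $2S$ independent slots $D_{s,i}$, with $s\in[S]$ and $i\in\{0,1\}$. Draw an independent uniform $\sigma\in\{0,1\}^S$. The rule receives the *past* slots $D_{s,\sigma_s}$, and the other $S$ slots are *new*. We condition on all $2S$ slots until the last step.

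Put $a=\ln\frac32$ and $b=\ln2$. Let $\mathcal F$ be any random set of *flagged* indices $(s,i)$, of which $F^+$ are new and $F^-$ are past. Then

$$
a\,EF^+-b\,EF^-\le I(\sigma;\mathcal F). \tag{8}
$$

Indeed, for fixed $\mathcal F$ and independent uniform $\sigma$, the expectation of $e^{aF^+-bF^-}$ is a product over $s$ of factors equal to $1$ or $3/4$. So (8) follows from the Donsker–Varadhan inequality $E_\mu Z\le D_{\mathrm{KL}}(\mu\|\mu')+\ln E_{\mu'}e^Z$, with $\mu$ the joint law and $\mu'$ the product of its marginals.

Let $A$ be the set of users of a uniformly random state of $\hat{\mathbf G}$. Each user lies in $A$ with probability $1/\Lambda$, so

$$
\mathcal H:=\sum_{k=1}^KH(\mathbf 1[k\in A])\le\frac{K\ln(e\Lambda)}{\Lambda}.
$$

Call a slot *heavy* if it contains more than $\tau$ users of $A$. Every heavy slot is new. Flagging the heavy slots in (8) gives

$$
a\,E[\text{number of heavy slots}]\le H(A)\le\mathcal H. \tag{9}
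$$

***2) One sampling rate.*** For $u\in(0,1]$, let $f(u)=H(A\cap Z\mid Z)$, where $Z$ contains each user independently with probability $u$. Then $0\le f(u)\le u\mathcal H$.

Independently of everything else, put each user in $X$ with probability $u/2$, in $Y$ with probability $u/2$, and otherwise in neither. Then

$$
I(A\cap X;A\cap Y\mid X,Y)=2f(u/2)-f(u).
$$

Using fresh randomness, draw $W$ from the conditional law of $A\cap Y$ given $(X,Y,A\cap X)$. It has two properties:

- $(X,Y,A\cap X,W)$ has the same law as $(X,Y,A\cap X,A\cap Y)$;
- given $(X,Y)$, the variables $\sigma\to A\cap X\to W$ form a Markov chain.

By data processing, $I(\sigma;W\mid X,Y)\le2f(u/2)-f(u)$.

Flag the slots that contain at least $10\tau$ users of $W$, and apply (8) given $(X,Y)$. For a slot $D$, write $x=|A\cap X\cap D|$ and $y=|A\cap Y\cap D|$. A past slot has $x\le\tau$. So each flagged slot contributes at least $a-(a+b)\mathbf 1[x\le\tau]$ to $aF^+-bF^-$.

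The resulting lower bound depends only on $A\cap X$ and $W$. By the first property, we may replace $W$ by $A\cap Y$ in its expectation. Summing over the $2S$ slots gives

$$
E\sum_D\mathbf 1[y\ge10\tau]\big(a-(a+b)\mathbf 1[x\le\tau]\big)\le2f(u/2)-f(u). \tag{10}
$$

***3) All sampling rates.*** We integrate (10) against $du/u^2$. For $0<\varepsilon<1/2$, the right side telescopes:

$$
\int_\varepsilon^1\frac{2f(u/2)-f(u)}{u^2}\,du=\int_{\varepsilon/2}^{\varepsilon}\frac{f(u)}{u^2}\,du-\int_{1/2}^1\frac{f(u)}{u^2}\,du\le\mathcal H\ln2.
$$

For the left side, fix $A$ and a slot with $|A\cap D|=v$. The sum $x+y$ is $\mathrm{Bin}(v,u)$. Given $x+y=z$, each of $x$ and $y$ is $\mathrm{Bin}(z,\frac12)$. For $2\le z\le v$, the beta integral gives

$$
\int_0^1\binom vz u^{z-2}(1-u)^{v-z}\,du=\frac{v}{z(z-1)}.
$$

As $\varepsilon\to0$, the contribution of the slot therefore tends to

$$
\psi(v)=v\sum_{z=10\tau}^{v}\frac{a\Pr[y\ge10\tau\mid z]-(a+b)\Pr[y\ge10\tau,\ x\le\tau\mid z]}{z(z-1)}.
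$$

This is zero for a slot that is not heavy. By symmetry, $\Pr[y\ge10\tau\mid z]\ge\frac12$ for $z\ge20\tau-1$. By Hoeffding's inequality, $\Pr[x\le\tau\mid z]\le e^{-3.2\tau}<0.041$ for $z\ge10\tau$. Hence, for all $v\ge1$,

$$
\psi(v)\ge\frac{av}{2}\Big(\frac1{20\tau-2}-\frac1v\Big)-\frac{0.041\,v\ln3}{10\tau-1}\ge\frac{v}{180\tau}-\frac a2.
$$

We have shown that $E\sum_D\psi(|A\cap D|)\le\mathcal H\ln2$. Together with (9), this yields

$$
E\sum_{D\text{ heavy}}|A\cap D|\le180\tau\big(\ln2+\tfrac12\big)\mathcal H\le220\tau\mathcal H.
$$

Finally, average over the $2S$ slots. Each new slot is independent of the history, so the left side becomes $(S/\Lambda)\,EC_\tau$. The lemma follows. ∎

### E. Proof of Theorem 3

Let $C_1$ refer to the association found in Step 1 and to a new slot. Lemma 2 gives $EC_1=O(\xi)$.

*The bound $\gamma\xi$.* Take $g=1$. By Lemma 1(b) and (2), the normalized excess delay is at most $2\gamma EC_1$.

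*The bound $\rho$.* Take $g=\Lambda$. A separable law has $|D|\le\Lambda$, so $\Pr[v_\lambda\ge j]\le\binom\Lambda j\Lambda^{-j}\le1/j!$. Thus

$$
E\Phi\le\sum_{j\ge1}\min\{1,(t+1)/j!\}=O(\rho).
$$

*The bound $\sqrt\xi$.* The first two bounds cover the cases $\xi<1$ and $\xi>\Lambda^2$. Otherwise take $g=\lceil\sqrt\xi\rceil$, and condition on Step 1 and on the new slot.

The active users who were alone in their states contribute at most $2g$ to any load after Step 3. Let $X_\lambda$ be the contribution of the other $C_1$ active users to state $\lambda$. Then $EX_\lambda\le C_1/g$ and $\sum_\lambda\mathrm{Var}\,X_\lambda\le C_1$. Therefore

$$
E\max_\lambda X_\lambda\le\frac{C_1}{g}+E\sqrt{\sum\nolimits_\lambda(X_\lambda-EX_\lambda)^2}\le\frac{C_1}{g}+\sqrt{C_1}.
$$

Removing the conditioning gives $E\Phi\le2g+EC_1/g+\sqrt{EC_1}=O(\sqrt\xi)$. ∎

### F. Proof of Theorem 4

We use the $2S$ slots, the constants $a,b$ and inequality (8) of Appendix D. None of these requires an assumption on the rule.

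List the states of $Q$ in uniformly random order. Let $\chi_k$ be the position of the state of user $k$ in this list, or $0$ if that state is absent. Each nonzero value has probability $1/\Lambda$, so

$$
\mathcal H':=\sum_kH(\chi_k)\le2\gamma K\ln(e\Lambda).
$$

Let $M$ be the largest load that a slot places on a state of $Q$, and put $j_0=2\lceil3\log_2K\rceil$.

Fix $j\in[K]$. Keep each user independently with probability $u=\min\{1,j_0/j\}$. Flag a slot if some state of $Q$ has at least $uj/2$ kept active users. Given the kept set, the flags depend only on the variables $\chi_k$ of the kept users. Their conditional entropy is therefore at most $u\mathcal H'$.

A slot with $M=0$ is never flagged. A slot with $M\ge j$ is flagged with probability at least $1/2$, and a slot with $M<j/12$ is flagged with probability at most $K^{-2}$. Both claims are immediate when $u=1$. When $u<1$, the Chernoff bounds give $1-e^{-j_0/8}\ge1/2$ for the first and $(t+1)2^{-j_0/2}\le K^{-2}$ for the second.

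Let the superscripts $+$ and $-$ refer to a uniformly chosen new slot and past slot, respectively. Inequality (8) gives

$$
\frac a2\Pr\nolimits^+[M\ge j]\le b\Pr\nolimits^-[12M\ge j]+bK^{-2}\Pr\nolimits^-[M\ge1]+\frac{j_0\mathcal H'}{jS}.
$$

Summing over $j\in[K]$, we obtain

$$
\frac a2E^+M\le13b\,E^-M+\frac{j_0(1+\ln K)\mathcal H'}{S}.
$$

After averaging over the $2S$ slots, (1) gives $T_0E^+M=E\overline T(\hat{\mathbf G})$ and $T_0E^-M=E\hat T(\hat{\mathbf G})$. Since $26b/a<45$ and $\Lambda\le K$, the theorem follows. ∎
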